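# FROM BAYES ERROR BOUNDS TO CLASSIFIERS: THE EXACT EXPONENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\{\phi_n\}$ be any sequence of distribution-free upper confidence bounds for the Bayes error $L^*$. We construct from it one classification rule, with error probability $L_m$ after $m$ observations, such that for every distribution and every $0<a\le1$,

$$\mathbf E|\phi_n-L^*|=O(n^{-a})\qquad\text{implies}\qquad \mathbf EL_m-L^*=O\left(\left(\frac{\log^3m}{m}\right)^{a/(2-a)}\right).$$

No smoothness, margin or complexity condition is needed, and the exponent $a/(2-a)$ cannot be improved. More generally, if the bound comes within $\epsilon$ of $L^*$ with $n$ observations, then the rule comes within $O(\epsilon)$ with $O(n^2\epsilon\log^3(e/\epsilon))$ observations. The factor $n^2\epsilon$ is necessary.

INDEX TERMS. Discrimination, Bayes error, confidence bounds, rates of convergence, boosting, complexity regularization.

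## 1. Introduction.

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$, and let $L^*=\inf_g\mathbf P\{g(X)\ne Y\}$ be its Bayes error. An estimate $\phi_n$ is a Borel function of $n$ independent copies of $(X,Y)$. A classification rule forms a decision $g_m$ from $m$ such copies, possibly with the help of coin tosses. The conditional error probability of $g_m$ is denoted by $L_m$.

Antos, Devroye and Györfi (1999) distinguish the estimates of $L^*$ that pass through the error of a rule from those obtained in other ways. They prove that neither kind has a rate of convergence valid for all distributions. This does not tell us how the two kinds compare at one and the same distribution, and so we ask the following. *If an estimate of $L^*$ happens to converge quickly at some distribution, how quickly can a rule, built from the estimate alone, be made to converge there?*

Some guarantee must be required of the estimate. The constant zero is exact whenever $L^*=0$, although classification may then be arbitrarily slow (Devroye, 1982). We call $\phi_n$ an *upper bound of level $\alpha$* if

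$$\mathbf P\{\phi_n<L^*\}\le\alpha\quad\text{for every distribution of }(X,Y).$$

The standard example is the holdout error of a rule, increased by a safety margin. Müller, Luo and Barber (2025) discuss this example and the obstacles to bounds from below. Our main result covers every upper bound, however it is computed.

THEOREM 1. *Let $0<\alpha<\beta<1$, and let $\{\phi_n\}$ be a sequence of upper bounds of level $\alpha$. There are a rule $\{g_m\}$ and a constant $C$, the latter depending only on $\beta-\alpha$, with the following property. For every distribution of $(X,Y)$, every $n$ and every $\epsilon\in[1/n,1]$, if*

$$\mathbf P\{\phi_n\le L^*+\epsilon\}\ge\beta\qquad\text{and}\qquad m\ge Cn^2\epsilon\log^3(e/\epsilon),$$

*then $\mathbf EL_m-L^*\le2400\,\epsilon$.*

The rule is not told $n$, $\epsilon$ or $L^*$. It therefore converts rates of convergence at each fixed distribution.

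THEOREM 2. *For every sequence of upper bounds of level $\alpha\in(0,1)$, there is a rule such that for every distribution and every $a\in(0,1]$ with $\mathbf E|\phi_n-L^*|=O(n^{-a})$,*

$$\mathbf EL_m-L^*=O\left((\log^3m/m)^{a/(2-a)}\right).$$

Apart from logarithmic factors, neither theorem can be improved.

THEOREM 3. *For every $\alpha\in(0,1)$, there is a sequence of upper bounds of level $\alpha$ with these two properties.*

*(i) For every $K\ge1$ there is $c>0$ such that, if $1/(cn)\le\epsilon\le c$ and $m\le cn^2\epsilon$, then every rule has $\mathbf EL_m>K\epsilon$ at some distribution for which $L^*=0$ and $\phi_n\le\epsilon$ with probability one.*

*(ii) For every $a\in(0,1)$ and every rule, there are $c>0$ and a distribution on $\{1,2,\ldots\}\times\{-1,1\}$ such that $\mathbf E|\phi_n-L^*|=O(n^{-a})$, while*

$$\mathbf EL_m-L^*\ge c\,m^{-a/(2-a)}\quad\text{for all large }m.$$

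It is known in particular models that the best error can be easier to estimate than to attain (Kong and Valiant, 2018). General conversions of tests into classifiers were given by Vadhan (2017) and by Kothari and Livni (2018). The latter turn an $n$-sample test of a concept class against pure noise into an agnostic rule that uses $O(n^3/\epsilon^2)$ observations for an additional error $\epsilon$. Dughmi and Pour (2026) study error guarantees that can be certified from unlabeled data, and match them at a quadratic cost in the sample size. The relation nearest in form to ours is due to Jia and Polyanskiy (2025). In Gaussian sequence models with a convex orthosymmetric parameter set, they show that if $n$ observations suffice for testing at distance $\epsilon$, then about $n^2\epsilon^2$ suffice for estimation. Theorem 1 assumes no model. We also note that a quadratic conversion, $m\approx n^2$, would give only the exponent $a/2$ in Theorem 2.

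Like Kothari and Livni, we extract a weak predictor from a test and boost it by changing labels, a technique of Kalai and Kanade (2009). The gain comes from letting the changes depend on the unknown Bayes decision. Only about $n\epsilon$ labels then change in each round. The rule cannot carry out such a procedure, but it can afford to search through its possible outcomes.

## 2. Proof of Theorems 1 and 2.

Put $\gamma=\beta-\alpha$. It suffices to treat samples of even size, which we write as $2m$. Let $P$ be the distribution of $(X,Y)$, let $\mu$ be that of $X$, and put $s(x)=\mathbf E\{Y|X=x\}$ and $g^*=\operatorname{sign}s$, where $\operatorname{sign}0=1$. Then

$$L^*=\frac12-\frac12\int|s|\,d\mu,\qquad \mathbf P\{g(X)\ne Y\}-L^*=\int_{\{g\ne g^*\}}|s|\,d\mu .$$

We write $Pf$ for the integral of $f$ with respect to $P$, and $P_mf$ for the average of $f$ over the second half of the sample.

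**The rule.** Fix $n$ and a threshold $t$. Let $z=(z_1,\ldots,z_{4n})$ be labeled points, and let $\sigma\in\{-1,1\}^{4n}$. If each sign occurs at least $n$ times in $\sigma$, let $z^+$ and $z^-$ consist of the first $n$ points with $\sigma_j=1$ and with $\sigma_j=-1$, respectively, and put

$$\Delta(z,\sigma)=I_{\{\phi_n(z^+)\le t\}}-I_{\{\phi_n(z^-)\le t\}}.$$

Otherwise put $\Delta=0$. Let $M_i$ be the average of $1+\gamma\Delta/2$ over all values of $\sigma_{i+1},\ldots,\sigma_{4n}$. Since $\Delta$ is odd in $\sigma$, we have $M_0=1$. Also, $M_{i-1}$ is the average of the two possible values of $M_i$, and both lie in $[1/2,3/2]$. Hence $M_i=M_{i-1}(1+\sigma_iB_i)$, where $B_i=B_i(z,\sigma_1,\ldots,\sigma_{i-1})$ and $|B_i|\le1/2$. Thus

$$1+\frac\gamma2\Delta=\prod_{i=1}^{4n}(1+\sigma_iB_i).\tag{1}$$

This is the familiar decomposition of one bet into successive bets. It plays the role of the next-bit argument of Yao (1982).

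Attach independent fair signs to the first $m$ observations. An *atom* is specified by the following choices:

- an integer $n\ge1$, and a window of $4n$ consecutive observations among the first $m$;
- a position $i$ in the window, and a subset $F$ of the window;
- a threshold $t\in\{0,1/m,\ldots,1\}$, and an integer $k\in\{1,\ldots,m\}$.

The atom defines a function $b(x,y)$. This is $B_i$, evaluated at the points and signs of the window, after the labels in $F$ have been reversed and the $i$-th point has been replaced by $(x,y)$. We denote the atom itself by $b$, and regard atoms with different specifications as different. Put $k_b=k$ and

$$h_b(x)=\frac{b(x,1)-b(x,-1)}8,\qquad \ell_b=k|F|+4ne^{-k}+6\log(2m).$$

We have $\sum_Fe^{-k|F|}=(1+e^{-k})^{4n}\le\exp(4ne^{-k})$, and the other parameters can be chosen in at most $2m^5$ ways. Therefore

$$\sum_bk_be^{-\ell_b}\le1.\tag{2}$$

For a set $S$ of atoms, let $G_S=\sum_{b\in S}h_b$, and let $f_S$ be $G_S$ truncated to $[-1,1]$. Choose $\widehat S$ to minimize

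$$-P_m\{Yf_S(X)\}+\sum_{b\in S}\left(\frac{P_mb^2}{k_b}+\frac{5k_b\ell_b}m\right),\tag{3}$$

with ties broken in a fixed order. The decision is $\operatorname{sign}G_{\widehat S}$.

**The cost of the search.** Define

$$r_S=|s|-sf_S,\qquad R(S)=\int r_S\,d\mu,\qquad \Pi(S)=\sum_{b\in S}\left(\frac{Pb^2}{k_b}+\frac{5k_b\ell_b}m\right).$$

Note that $0\le r_S\le2$, and that $r_S\ge|s|$ wherever $\operatorname{sign}G_S\ne g^*$. Thus $L_{2m}-L^*\le R(\widehat S)$. The next lemma combines the contraction argument for voting classifiers (Koltchinskii and Panchenko, 2002) with a quadratic offset (Liang, Rakhlin and Sridharan, 2015).

LEMMA 1. *Conditionally on the first half of the sample and its signs,*

$$\mathbf ER(\widehat S)\le2\min_S\{R(S)+\Pi(S)\}+\frac{17}m.$$

PROOF. Let $J(S)$ be the criterion (3) plus $P_m|s|$. Then $\widehat S$ minimizes $J$, and $\mathbf EJ(S)=R(S)+\Pi(S)$ for each fixed $S$. Since $k_b\ge1$, every $S$ satisfies $R(S)/2-J(S)\le V_1+V_2+V_3$, where

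$$
\begin{aligned}
V_1&=\max_S\Big\{\tfrac12Pr_S-P_mr_S-\sum_{b\in S}\frac{2\ell_b}m\Big\},\\
V_2&=\sum_b\Big(\tfrac12Pb^2-P_mb^2-\frac{2\ell_b}m\Big)_+,\\
V_3&=\max_S\Big\{P_m\{(Y-s)f_S\}-\sum_{b\in S}\Big(\frac{Pb^2}{2k_b}+\frac{k_b\ell_b}m\Big)\Big\}.
\end{aligned}
$$

For $\lambda>0$, the inequality $x_+\le e^{\lambda x}/\lambda$ shows that

$$\mathbf Ee^{\lambda W}\le1\quad\text{implies}\quad\mathbf E(W-\ell/\lambda)_+\le e^{-\ell}/\lambda.\tag{4}$$

If $0\le r\le2$, then $e^{-r/2}\le1-r/4$, so (4) applies to $W=Pr/2-P_mr$ with $\lambda=m/2$. Bounding the maximum in $V_1$ by a sum of positive parts and using (2), we get

$$\mathbf EV_1\le\frac2m\prod_b(1+e^{-\ell_b})\le\frac{2e}m,\qquad\mathbf EV_2\le\frac2m.$$

To bound $V_3$, give each $X_j$ in the second half a conditionally independent copy $Y_j'$ of its label. By Jensen's inequality, replacing $Y_j-s(X_j)$ by $Y_j-Y_j'$ can only increase $\mathbf EV_3$. Given the $X_j$ and the $|Y_j-Y_j'|$, the nonzero differences have independent fair signs.

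Replacing $f_S$ by $G_S$ now increases the expectation again. This is the contraction principle, in the form used by Meir and Zhang (2003). Indeed, truncation is 1-Lipschitz, so for any numbers $H_S$, any $q\ge0$ and any $x$,

$$\max_{S,S'}\{H_S+H_{S'}+q(f_S(x)-f_{S'}(x))\}\le\max_{S,S'}\{H_S+H_{S'}+q(G_S(x)-G_{S'}(x))\},$$

and we apply this to one sign at a time. The resulting expression is additive over the atoms, whence

$$\mathbf EV_3\le\sum_b\mathbf E\Big(P_m\zeta_b-\frac{Pb^2}{2k_b}-\frac{k_b\ell_b}m\Big)_+,$$

where

$$\zeta_b=(Y-Y')h_b(X)=\frac{b(X,Y)-b(X,Y')}4.$$

Here $\mathbf E\zeta_b=0$, $|\zeta_b|\le1/4$ and $\mathbf E\zeta_b^2\le Pb^2/8$. As $e^x\le1+x+x^2$ for $|x|\le1$, we may apply (4) to $W=P_m\zeta_b-Pb^2/(2k_b)$ with $\lambda=m/k_b$. By (2), $\mathbf EV_3\le1/m$. The lemma follows since $2(2e+3)<17$. $\square$

**One useful atom.** It remains to show that, with high probability, some set $S$ has $R(S)+\Pi(S)=O(\epsilon)$. Only its existence matters, so we may use $P$ and extra randomization to construct it.

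Let $P$, $n$ and $\epsilon$ be as in Theorem 1. Put $\kappa=6\epsilon$ and $d\nu=|s|\,d\mu$. If $\nu(\mathbb R^d)\le\kappa$, then every decision has error at most $L^*+\kappa$. We may thus assume that $\nu(\mathbb R^d)>\kappa$. Set

$$k=\lceil\log(1/\epsilon)\rceil\ge2,\qquad u=\frac m{n^2\epsilon k^3}.$$

Then $u\ge C/2$. Since $n\epsilon\ge1$, a large $C$ ensures that $m\ge\max(4n,k,1/\epsilon)$. Let $t$ be the least multiple of $1/m$ with $t\ge L^*+\epsilon$, so that $t\le L^*+2\epsilon<1$.

Let $w:\mathbb R^d\to[0,1]$ satisfy $\int w\,d\nu=\kappa$. Given a window of length $4n$, draw an atom with parameters $n,t,k$ as follows. The position $i$ is uniform and independent of everything else. Each observation with $\sigma_j=-1$ and $Y_j=g^*(X_j)$ is put in $F$, independently, with probability

$$\frac{w(X_j)|s(X_j)|}{1+|s(X_j)|}.$$

No other observation is put in $F$. Since $\mathbf P\{Y=g^*(X)|X\}=(1+|s(X)|)/2$, we have $\mathbf E|F|=n\kappa$.

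LEMMA 2. *With the expectation taken over the window, its signs, $F$ and $i$,*

$$\mathbf E\left\{\int w(sh_b-h_b^2)\,d\mu-\frac{Pb^2}{24}\right\}\ge\frac{\gamma^2}{64n}.$$

PROOF. Let $Q$ be the distribution with marginal $\mu$ and regression function $(1-w)s$. Its Bayes error is $L^*+\kappa/2>t$. Therefore the event $\{\phi_n\le t\}$ has probability at most $\alpha$ under $Q$, and at least $\beta$ under $P$.

Let $Z_1,\ldots,Z_{4n}$ be the points of the window after the reversals. The pairs $(Z_j,\sigma_j)$ are independent. Given $\sigma_j=1$, the point $Z_j$ has distribution $P$, and given $\sigma_j=-1$, it has distribution $Q$. By Chebyshev's inequality, both signs occur at least $n$ times with probability at least $1-n/(n+1)^2\ge3/4$. Hence $\mathbf E\Delta\ge3\gamma/4$.

For $|x|\le1/2$, we have $x-x^2\le\log(1+x)\le x-x^2/3$. Taking logarithms in (1) thus gives

$$\sum_{i=1}^{4n}\mathbf E\{\sigma_iB_i-B_i^2/3\}\ge\frac{3\gamma^2}8-\frac{\gamma^2}4=\frac{\gamma^2}8.$$

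For each fixed $i$, we have $B_i=b(Z_i)$, and the function $b$ is independent of $(Z_i,\sigma_i)$. With $\bar P=(P+Q)/2$, it follows that

$$\mathbf E\left\{\frac{Pb-Qb}2-\frac{\bar Pb^2}3\right\}\ge\frac{\gamma^2}{32n}.\tag{5}$$

The function $b(x,y)$ is $4yh_b(x)$ plus a function of $x$ alone. Hence $Pb-Qb=4\int wsh_b\,d\mu$. Under $\bar P$, the conditional variance of $Y$ given $X$ is $1-s^2(1-w/2)^2\ge3w/4$, so $\bar Pb^2\ge12\int wh_b^2\,d\mu$. Since also $\bar Pb^2\ge Pb^2/2$,

$$\frac{\bar Pb^2}6\ge\int wh_b^2\,d\mu+\frac{Pb^2}{24}.$$

Dividing (5) by two and substituting completes the proof. $\square$

**A useful set of atoms.** We boost with bounded weights of fixed total mass, as in the hard-core lemma (Impagliazzo, 1995; Barak, Hardt and Kale, 2009). Let $\psi(x)=\log(1+e^{-x})$. For a bounded function $G$, define

$$\Psi(G)=\min_{\theta\in\mathbb R}\left\{\int\psi(g^*G-\theta)\,d\nu-\kappa\theta\right\}.$$

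Because $0<\kappa<\nu(\mathbb R^d)$, the minimum is attained at a unique $\theta$. At that $\theta$, the function $w=-\psi'(g^*G-\theta)$ takes values in $(0,1)$ and satisfies $\int w\,d\nu=\kappa$. We need four properties of $\Psi$.

(a) Taking $\theta=\log\kappa$ gives $\Psi(0)+2\kappa\le\kappa(3+\log(1/\kappa))\le2\kappa k$.

(b) If $\nu\{g^*G\le1\}\ge\kappa$, then $\Psi(G)\ge-\kappa$, because $\psi(x)\ge(-x)_+$. In particular, $\Psi(0)\ge-\kappa$, and $\Psi(G_S)<-\kappa$ implies $R(S)\le2\kappa$.

(c) If $|h|\le1/8$, then $\Psi(G+h)\ge\Psi(G)-\kappa/8$. This follows by shifting $\theta$, as $\psi$ is decreasing.

(d) If $|h|\le1/8$, then

$$\Psi(G+h)\le\Psi(G)-\int w(sh-h^2)\,d\mu.$$

To see this, keep $\theta$ fixed and apply Taylor's formula, using $\psi''(x+y)\le e^{|y|}|\psi'(x)|$ and $|s|\le1$.

A *trial* has at its disposal $T=\lceil512n\kappa k/\gamma^2\rceil$ disjoint windows, and starts with $S$ empty. At each step, compute the weight $w$ belonging to $G_S$, draw an atom from the next window as in Lemma 2, and add it to $S$. Note that $|h_b|\le1/8$. Stop as soon as $\Psi(G_S)<-\kappa$, or after $T$ steps. Let $\tau$ be the number of steps taken.

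By (b) and (c), the final value of $\Psi$ is at least $-2\kappa$. By (a), its total decrease is then at most $2\kappa k$. Each window is independent of the preceding steps, so Lemma 2 applies conditionally on them. Summing over the steps and using (d), we obtain

$$\frac{\gamma^2}{64n}\mathbf E\tau+\frac1{24}\mathbf E\sum_{b\in S}Pb^2\le2\kappa k.\tag{6}$$

In particular, $\mathbf E\tau\le128n\kappa k/\gamma^2\le T/4$.

Next, $\log n\le n\epsilon+k$, and therefore

$$\log(2m)\le\log(2u)+2\log n+3\log k\le n\epsilon k\,(7+\log(2u)).$$

Given the preceding steps, the expected value of $\ell_b$ for a new atom is thus at most

$$kn\kappa+4n\epsilon+6\log(2m)\le n\epsilon k\,(52+6\log(2u)).$$

Together with (6), this yields

$$\mathbf E\Pi(S)\le48\kappa+\frac{640\,(52+6\log(2u))}{\gamma^2u}\,\kappa\le49\kappa$$

if $C$ is large enough in terms of $\gamma$. By Markov's inequality, with probability at least $1/2$ we have both $\tau<T$ and $\Pi(S)\le196\kappa$. In that case, (b) gives $R(S)+\Pi(S)\le198\kappa$.

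Run $2k$ independent trials on disjoint parts of the first half of the sample. They require $8nkT=O(n^2\epsilon k^2/\gamma^2)$ observations, which is at most $m$ for large $C$. The probability that they all fail is at most $4^{-k}\le\epsilon$, and the empty set always has $R+\Pi\le1$. Lemma 1 now gives

$$\mathbf EL_{2m}-L^*\le2(198\kappa+\epsilon)+\frac{17}m\le2400\,\epsilon.$$

This proves Theorem 1.

For Theorem 2, use this rule with $\beta=(1+\alpha)/2$, and let $m$ again denote the whole sample size. By Markov's inequality, there is $D\ge1$, depending on the distribution, such that $\mathbf P\{\phi_n\le L^*+Dn^{-a}\}\ge\beta$ for all large $n$. For large $m$, Theorem 1 applies with

$$n=\left\lfloor\left(\frac m{8CD\log^3m}\right)^{1/(2-a)}\right\rfloor,\qquad\epsilon=Dn^{-a},$$

and gives the stated rate. $\square$

## 3. Proof of Theorem 3.

The bound is based on repeated values of $X$, which Lee and Barber (2021) used for distribution-free inference in regression. Identify the positive integers with distinct points of $\mathbb R^d$. Say that a sample has a *conflict* if $X_i=X_j$ and $Y_i\ne Y_j$ for some $i,j$. Let $U_N$ be the number of $X_i$ outside $\{1,\ldots,N\}$. Choose $A\ge4$ such that $4/A\le\alpha$ and $2e^{-A/16}\le\alpha$, and define

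$$\phi_n=\begin{cases}1/2&\text{if there is a conflict,}\\[2pt] \dfrac An\,\min\limits_{N\ge1}\big(\sqrt N+U_N\big)&\text{otherwise.}\end{cases}$$

We first verify the level. Fix any distribution, and put $N_0=\lfloor(nL^*/A)^2\rfloor$. If $\phi_n<L^*$, then there is no conflict, $nL^*>A$, and $U_{N_0}<nL^*/A$. We may therefore assume that $nL^*>A$.

Suppose that $\mathbf P\{X\notin\{1,\ldots,N_0\}\}\ge L^*$. Then $U_{N_0}$ is binomial with mean at least $nL^*$. By Chebyshev's inequality, it falls below half its mean with probability at most $4/A\le\alpha$.

In the remaining case, the numbers $q_x=\min_y\mathbf P\{X=x,Y=y\}$ satisfy $\sum_{x=1}^{N_0}q_x\ge L^*/2$. Take a sample whose size is Poisson with mean $n/2$. Its counts at different points $(x,y)$ are independent, so it is free of conflicts with probability at most $\exp(-\sum_{x=1}^{N_0}\rho(nq_x/2))$, where

$$\rho(v)=-\log\left(1-(1-e^{-v})^2\right)=v-\log(2-e^{-v}).$$

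The function $\rho$ is increasing and convex, and $\rho(v)\ge\min(v^2,v)/4$. By Jensen's inequality,

$$\sum_{x=1}^{N_0}\rho\left(\frac{nq_x}2\right)\ge N_0\,\rho\left(\frac{nL^*}{4N_0}\right)\ge\min\left(\frac{A^2}{64},\frac A{16}\right)=\frac A{16}.$$

The Poisson size is at most $n$ with probability at least $1/2$, and adding observations cannot remove a conflict. A sample of size $n$ is therefore free of conflicts with probability at most $2e^{-A/16}\le\alpha$. Thus $\phi_n$ has level $\alpha$.

In both (i) and (ii), we take $Y=z_X$ for a sequence $z$ of signs. Then $L^*=0$ and conflicts never occur. Following Devroye (1982), we draw the entries of $z$ as independent fair signs.

For (i), let $N=\lfloor(n\epsilon/A)^2\rfloor$ and $\delta=8K\epsilon$. If $c$ is small, then $\delta\le1$ and $N-1\ge(n\epsilon/A)^2/2$. Let $X=1$ with probability $1-\delta$, and let $X$ be uniform on $\{2,\ldots,N\}$ otherwise. Then $\phi_n\le A\sqrt N/n\le\epsilon$. On average over $z$, a rule errs at each unobserved point with probability $1/2$. So, for some $z$,

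$$\mathbf EL_m\ge\frac\delta2\left(1-\frac{m\delta}{N-1}\right)\ge\frac\delta2\left(1-16cKA^2\right)\ge2K\epsilon,$$

provided that $c\le1/(32KA^2)$.

For (ii), let $p=a/(2-2a)$ and $\mathbf P\{X=x\}=c_px^{-1-p}$, where $c_p<1$ is the normalizing constant. Taking $N=\lceil n^{2/(1+2p)}\rceil$ shows that, for every $z$,

$$\mathbf E|\phi_n-L^*|\le A\left(\frac{\sqrt N}n+\mathbf P\{X>N\}\right)=O\left(n^{-2p/(1+2p)}\right)=O(n^{-a}).$$

Now fix a rule, and put $N_m=\lceil(4m)^{1/(1+p)}\rceil$ and $J_m=\{N_m+1,\ldots,2N_m\}$. Let $E_m$ be the event that at most $N_m/2$ of the $m$ observations fall in $J_m$. The expected number of such observations is at most $N_m/4$, so $E_m$ has probability at least $1/2$ for every $z$.

Let $E_m'$ be the event that $E_m$ occurs and $g_m$ errs at fewer than $N_m/8$ points of $J_m$. Given the sample and the coin tosses of the rule, the entries of $z$ at unobserved points are still independent fair signs. By Hoeffding's inequality, $\mathbf P\{E_m'\}\le e^{-N_m/16}$.

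These bounds are summable, so for almost every $z$ we have $\mathbf P\{E_m'|z\}\le1/4$ for all large $m$. Fix such a $z$. For all large $m$, the rule then errs at $N_m/8$ or more points of $J_m$ with probability at least $1/4$, and

$$\mathbf EL_m\ge\frac14\cdot\frac{N_m}8\cdot c_p(2N_m)^{-1-p}\ge c\,m^{-p/(1+p)}=c\,m^{-a/(2-a)}.$$

The proof of Theorem 3 is complete. $\square$

## 4. Conclusion.

A distribution-free bound can show that a set of features is good well before any rule is able to exploit them, but its lead is limited by its own accuracy. Wherever the bound converges at the rate $n^{-a}$, a rule built from it converges at the rate $n^{-a/(2-a)}$, up to logarithms, and in general no faster. For example, a root-$n$ bound guarantees cube-root classification. The proof uses the level of the bound only at distributions obtained from the true one by adding label noise. The same conclusion therefore holds for bounds designed for a known distribution of $X$.

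Our rule is an exhaustive search, whereas the reductions of Vadhan and of Kothari and Livni are computationally efficient. We do not know whether an efficient reduction can reach the same exponent, or whether the logarithmic factor can be removed.

## 5. References.

[1] A. Antos, L. Devroye, and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 21, pp. 643–645, 1999.

[2] B. Barak, M. Hardt, and S. Kale, "The uniform hardcore lemma via approximate Bregman projections," in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[3] L. Devroye, "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 4, pp. 154–157, 1982.

[4] S. Dughmi and A. F. Pour, "Relatively smart: a new approach for instance-optimal learning," arXiv:2603.01346, 2026.

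[5] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," in: *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 1995.

[6] Z. Jia and Y. Polyanskiy, "Testing and estimation in orthosymmetric Gaussian sequence model," arXiv:2507.16734, 2025.

[7] A. T. Kalai and V. Kanade, "Potential-based agnostic boosting," in: *Advances in Neural Information Processing Systems*, 2009.

[8] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Annals of Statistics*, vol. 30, pp. 1–50, 2002.

[9] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in: *Advances in Neural Information Processing Systems*, 2018.

[10] P. K. Kothari and R. Livni, "Agnostic learning by refuting," in: *Innovations in Theoretical Computer Science*, 2018; arXiv:1709.03871.

[11] Y. Lee and R. F. Barber, "Distribution-free inference for regression: discrete, continuous, and in between," in: *Advances in Neural Information Processing Systems*, 2021.

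[12] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: localization through offset Rademacher complexity," in: *Proceedings of the Conference on Learning Theory*, 2015.

[13] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *Journal of Machine Learning Research*, vol. 4, pp. 839–860, 2003.

[14] M. M. Müller, Y. Luo, and R. F. Barber, "Are all models wrong? Fundamental limits in distribution-free empirical model falsification," arXiv:2502.06765, 2025.

[15] S. Vadhan, "On learning vs. refutation," in: *Proceedings of the Conference on Learning Theory*, 2017.

[16] A. C. Yao, "Theory and applications of trapdoor functions," in: *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 1982.
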